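# Limits of Individual Ranking and Uncertainty Quantification under Smooth Heterogeneous Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heterogeneous Bradley–Terry–Luce model of Fan, Kwon and Zhu (2025). Each of $n$ users scores $d$ items by an $s$-smooth function of latent $r$-dimensional item features and makes order $m$ random comparisons. We drop their spectral and incoherence conditions and assume only smoothness and well-spread features. Let
$$\rho(b)=\min\Big\{1,\ \sqrt{d/m},\ \Big(\frac{d}{m\min\{b,d\}}\Big)^{s/(2s+r)}\Big\}.$$
For $b\le n/5$, every method, in the worst case, gives $b$ users a ranking that reverses a score gap of order $\rho(b)$. One estimator, which is not computationally efficient, matches this bound for all $b$ at once, up to logarithms and an arbitrarily small loss in the exponent. An individual confidence interval that is valid over the whole model has worst-case length at least of order $\rho(\sqrt d)$, however many users there are. We construct valid bands with this average width, up to logarithms, when $s\ge 3r/2$ and $n$ exceeds a polynomial in $d$. For every $s$ and $n\ge d$, three thresholds follow, up to logarithms. Ranking for most users takes $m\approx1$, valid and informative inference takes $m\approx\sqrt d$, and ranking for every user takes $m\approx d$.

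## 1 Introduction

Collaborative ranking aims to learn a user's preferences from far fewer comparisons than there are items. Fan, Kwon and Zhu (2025), henceforth FKZ, study it in a Bradley–Terry–Luce (BTL) model where user $i$ gives item $j$ the score $g_i(\eta_j)$. Both the smooth functions $g_i$ and the features $\eta_j$ are unknown. With $n\asymp d^2$ users, they obtain entrywise error bounds and confidence intervals for every user, from a number of comparisons per user that can be polylogarithmic.

These results rest on their Assumption 3.1. It requires the matrix of comparison probabilities to be very close to an incoherent low-rank matrix whose nonzero singular values are large. FKZ motivate this assumption by Hölder smoothness. This paper determines how much of their theory can be obtained from smoothness itself. The answer is given by the function $\rho$, and it has two parts.

First, we characterize the *distribution of entrywise errors across users*. The $b$th worst user must incur an error of order $\rho(b)$, and this whole profile is nearly attainable. For the worst user, collaboration gives no improvement. All but $d$ users, however, can be served almost as well as if the features were known. The profile does not depend on $n$. Thus, when $n\asymp d^2$, removing Assumption 3.1 entirely costs a vanishing fraction of the users.

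Second, we show that *inference needs more data than estimation*. Once $m$ is polylogarithmic and $n\ge d$, most users are ranked accurately. Yet no method that is valid over the smooth class can guarantee shrinking confidence intervals, even on average over users, unless $m\gg\sqrt d$. This threshold is attained up to logarithms.

Earlier entrywise results need more than smoothness in the item features. Li, Simchi-Levi and Sun (2026a, 2026b) obtain entrywise bounds and efficient inference from nearly linearly many comparisons, for incoherent scores of exactly low rank. Feng (2023) treats the same latent structure as ours with fully observed real responses. That paper attains the uniform rate of Stone (1982), assuming that distant features produce distant response vectors. Katz-Samuels and Scott (2018) prove consistency when users also have latent features, so that each user has close neighbors. Park et al. (2015), Negahban et al. (2018) and Gao, Lu and Zhou (2015) control errors averaged over entries. We assume no relation among the users, and the features need not be identifiable. Our inference bound belongs to the theory of honest confidence sets (Low, 1997; Robins and van der Vaart, 2006). Carpentier et al. (2018) develop that theory for Frobenius balls in low-rank matrix completion.

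Section 2 states the model, and Section 3 builds the estimator. Sections 4 and 5 give the lower and upper bounds for estimation and inference. The appendix contains the proofs.

For a matrix $A$, we write $A_i$ for a row, $A_{\cdot j}$ for a column, and $\|A\|_\infty$ for the largest absolute entry. Positive constants $c,C$ may change from line to line. Unless indicated otherwise, they depend only on the model constants $s,r,H,c_0$ below. Throughout, $d$ is larger than such a constant. FKZ write $d_1,d_2$ for our $n,d$.

## 2 Model

Fix $s,H>0$, an integer $r\ge1$, and $c_0\in(0,1/2]$. Put $s_0=\lceil s\rceil-1$ and $D=\binom{s_0+r}{r}$. The class $\mathcal H(s,H)$ consists of functions on $[0,1]^r$ whose derivatives of order at most $s_0$ are bounded by $H$, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $H$.

**Assumption 2.1 (Smoothness and spread).** The scores are
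$$\Theta_{ij}=g_i(\eta_j)-d^{-1}\sum_{j'}g_i(\eta_{j'}),\qquad g_i\in\mathcal H(s,H),\quad \eta_j\in[0,1]^r.$$
Every open axis-parallel cube $Q\subset[0,1]^r$ of volume at least $(\log d)^2/d$ contains at least $c_0d\operatorname{vol}(Q)$ features.

Let $\mathcal F$ be the set of such matrices. Independent uniform features satisfy the spread condition with probability tending to one. This follows from a Chernoff bound over the polynomially many cubes with corners on a fine grid.

**Assumption 2.2 (Sampling and choices).** User $i$ compares each pair of items independently with a known probability $p_i\in[c_0p,p]$, where $0<p\le1$. Item $j$ beats item $j'$ with probability $\sigma(\Theta_{ij}-\Theta_{ij'})$, where $\sigma(x)=1/(1+e^{-x})$. The outcomes are independent.

This is the sampling scheme of FKZ. Write
$$\tau=pd,\qquad m=\tau d,\qquad \ell=\log(n+d),\qquad \alpha=\frac{s}{2s+r}.$$
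Each user sees each item order $\tau$ times, and for real $b\ge1$,
$$\rho(b)=\min\{1,\ \tau^{-1/2},\ (\tau\min\{b,d\})^{-\alpha}\}.$$

## 3 Estimation Strategy

### 3.1 Technical challenges without incoherence

A distinction between two items may matter to only a small group of users. The remaining users then carry no information about it. Each column of an estimate must therefore be allowed a few large errors. Summing these exceptions over all $d$ columns would give a poor bound, so we must show that they fall mostly on the same users.

We first linearize the problem through Borda counts, as in Shah and Wainwright (2018). Let $Z_{ijj'}$ be $1/2$ if user $i$ chose $j$ over $j'$, $-1/2$ for the opposite choice, and $0$ if the pair was not compared. For a set $J$ of deleted items and $j\notin J$, define
$$Y^J_{ij}=\frac1{p_id}\sum_{j'\notin J}Z_{ijj'},\qquad B_{ij}=\frac1d\sum_{j'}\Big\{\sigma(\Theta_{ij}-\Theta_{ij'})-\frac12\Big\}.$$
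We call $B=\mathbb EY^\emptyset$ the Borda matrix of $\Theta$.

### 3.2 A norm that tolerates exceptional users

Set
$$k_0=(\tau d/\ell^2)^{r/(2s+r)},\qquad h=k_0^{-s/r},\qquad \nu=\ell/\sqrt\tau .$$
Let $\|\cdot\|_\circ$ be the norm on $\mathbb R^n$ with unit ball
$$\{x'+x'':\ \|x'\|_\infty\le h,\ \|x''\|_2\le\nu\}.$$
Here $h$ is the error that all users incur, and $\nu$ limits the exceptions.

For $x\ne0$, let $z$ be the soft thresholding of $x$ at level $h\|x\|_\circ$, and put $\varphi(x)=z/(h\|z\|_1+\nu\|z\|_2)$. To *select* from a finite list using a data vector $y$, take the member $v$ that minimizes
$$\max|\langle\varphi(v'-v''),\,v-y\rangle|.$$
The maximum runs over members $v',v''$ with $\|v'-v''\|_\circ\ge1$, and is zero if there are none. This is a minimum-distance rule in the manner of Yatracos (1985).

### 3.3 Formal estimation procedure

The constants $c_1,c_2$ below are small and $C_1,C_2,C_3$ are large. They are fixed in the proofs. Put
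$$T=\lceil\log_2d\rceil,\qquad L=\lceil C_1\ell\rceil,\qquad q=\lceil c_2d/k_0\rceil.$$
Let $\mathcal W=\{q^{-1}\mathbf 1_S:S\subset[d],\ |S|\le q\}$. Let $\mathcal A$ consist of the vectors in $\mathbb R^d$ with at most $DL$ nonzero entries, all in $d^{-2}\mathbb Z\cap[-d,d]$. The map $\operatorname{clip}$ truncates entries to $[-1/2,1/2]$. Matrices with superscript $J$ have only the columns outside $J$, and act on vectors that vanish on $J$.

**Step 1.** Set $\check B^J=0$ for $|J|=T$. For $t=T-1,\dots,0$, do the following.

(a) For each $|J|=t+1$, let $\widetilde B^J$ minimize $\max_j\|\widetilde B^J_{\cdot j}-\check B^J_{\cdot j}\|_\circ$ subject to $\|\widetilde B^J\|_\infty\le1/2$ and
$$\|\widetilde B^Jw-\operatorname{clip}(Y^Jw)\|_\circ\le C_2\quad\text{for all }w\in\mathcal W\text{ vanishing on }J.\tag{3.1}$$

(b) For each $|J|=t$ and $j\notin J$, put $J'=J\cup\{j\}$. Using $Y^J_{\cdot j}$, select $\check B^J_{\cdot j}$ from the list
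$$\{\operatorname{clip}(\widetilde B^{J'}a):a\in\mathcal A\text{ vanishing on }J'\}.$$

**Step 2.** Return any $\widehat\Theta\in\mathcal F$ whose Borda matrix $\widehat B$ satisfies
$$\max_j\|\widehat B_{\cdot j}-\check B^\emptyset_{\cdot j}\|_\circ\le C_3,\qquad \|\widehat B-Y^\emptyset\|_\infty\le C_3\big(\sqrt{\ell/\tau}+\ell/\tau\big).\tag{3.2}$$

An infeasible problem returns zero. Step 1 and the first constraint in (3.2) are used only when
$$1\le k_0\le c_1d/\ell^2.\tag{3.3}$$
Outside this range, separate estimation for each user is already nearly optimal. The procedure uses the model constants and exhaustive search. Its purpose is to show that the lower bound has the right exponent.

## 4 Euclidean and Entrywise Error Bounds

Write $\mathrm{err}_i=\|\widehat\Theta_i-\Theta_i\|_\infty$, and let $\mathrm{err}_{(b)}$ be the $b$th largest of these errors.

**Theorem 4.1 (Lower bound).** *Suppose Assumption 2.2 holds, and let $b$ be an integer with $1\le b\le n/5$. For any procedure that ranks the items for each user, there is $\Theta\in\mathcal F$ with the following property. With probability at least $1/4$, at least $b$ users receive a ranking that reverses a pair with score gap at least $c\rho(b)$. Consequently,*
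$$\inf_{\widehat\Theta}\sup_{\Theta\in\mathcal F}\mathbb P_\Theta\{\mathrm{err}_{(b)}\ge c\rho(b)/2\}\ge1/4 .$$

**Theorem 4.2 (Upper bound).** *Suppose Assumptions 2.1 and 2.2 hold, and fix $\gamma\in(0,1)$. With probability at least $1-(n+d)^{-10}$, the estimator of Section 3.3 satisfies*
$$\mathrm{err}_{(b)}\le C_\gamma\,\ell^2\rho(b)^{1-\gamma}\quad\text{for all }b\in[n],$$
$$\frac{\|\widehat\Theta-\Theta\|_{\mathrm F}}{\sqrt{nd}}\le C\ell^2\{(\tau d)^{-\alpha}+(\tau n)^{-1/2}\}.$$

At $b=1$ the rate is $\min\{1,\sqrt{d/m}\}$, the rate of learning each user separately. Hence Theorem 4.1 of FKZ cannot be extended to the smooth class, whatever the smoothness and the number of users. At $b\ge d$ the rate is $\min\{1,\sqrt{d/m},m^{-s/(2s+r)}\}$, and our proof shows that knowing the features would not improve it. At an accuracy $u$ between these two rates, about $u^{-2-r/s}/\tau$ users must be given up, provided that $n$ is at least five times this number.

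The theorem also reduces the total sample size. Assumption 3.1(iii) of FKZ requires $pn\gg1$, hence more than $d^2$ comparisons in all. Theorem 4.2 gives entrywise consistency for all but a vanishing fraction of users from $(n+d)\operatorname{polylog}(n+d)$ comparisons. It also recovers the top-$K$ set of all but $b$ of the users whose $K$th score gap exceeds twice the bound on $\mathrm{err}_{(b)}$.

Under their assumptions, FKZ find that the entrywise and normalized Euclidean errors have similar orders. This fails over $\mathcal F$. For $\tau=1$ and $n=\lceil\sqrt d\rceil$, the Euclidean error is at most $d^{-\alpha}+d^{-1/4}$, up to logarithms. In the worst case, a fifth of the users still have the polynomially larger entrywise error $d^{-\alpha/2}$.

## 5 Uncertainty Quantification

### 5.1 A lower bound for individual preferences

Theorem 4.2 does not identify the exceptional users. A valid interval must allow for the possibility that its own user is one of them.

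**Theorem 5.1.** *Suppose Assumption 2.2 holds. Fix a user $i$ and items $j\ne j'$. Let $\widehat I$ be an interval, computed from the data of all users, such that $\mathbb P_\Theta\{\Theta_{ij}-\Theta_{ij'}\in\widehat I\}\ge0.9$ for every $\Theta\in\mathcal F$. Then, for every $n$,*
$$\mathbb P_{\Theta=0}\{\operatorname{length}(\widehat I)\ge c\rho(\sqrt d)\}\ge1/2 .$$

At $\Theta=0$, the probability matrix has rank one, perfect incoherence and no sieve error. The length is forced by smooth alternatives that the data cannot exclude. This is a worst-case result, and it does not say that intervals must be long at every $\Theta$.

### 5.2 Confidence bands and ranking inferences

Call bands $(\widehat\Theta_i,\widehat w_i)_{i\in[n]}$ *honest* if
$$\mathbb P_\Theta\{\|\widehat\Theta_i-\Theta_i\|_\infty\le\widehat w_i\}\ge0.9\quad\text{for all }i\in[n],\ \Theta\in\mathcal F.$$

**Theorem 5.2.** *Under Assumption 2.2 there are honest bands with the following property. If*
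$$n\ge\sqrt d\,(1+\tau\sqrt d)^{rD/(2s+r)},\tag{5.1}$$
*then*
$$\sup_{\Theta\in\mathcal F}\frac1n\sum_i\mathbb E_\Theta\widehat w_i\le C\ell^2\min\{1,\ \tau^{-1/2},\ (\tau\sqrt d)^{-\alpha}+(\tau d)^{-2\alpha^2}\}.$$
*If also $s\ge3r/2$, the right side is at most $C\ell^2\rho(\sqrt d)$, which is optimal up to the factor $\ell^2$.*

For $r=1$, condition (5.1) holds for all $p$ when $n\asymp d^2$. We do not claim that (5.1) is necessary, or that the width is optimal for $s<3r/2$.

The bands give simultaneous rank intervals. With probability at least $0.9$, the rank of every item $j$ for user $i$ lies between
$$1+\#\{j':\widehat\Theta_{ij'}-\widehat\Theta_{ij}>2\widehat w_i\}\quad\text{and}\quad d-\#\{j':\widehat\Theta_{ij}-\widehat\Theta_{ij'}>2\widehat w_i\}.$$

**Corollary 5.3.** *Suppose Assumption 2.2 holds and $n\ge d\to\infty$. For every $s>0$ and $r\ge1$, the following conditions govern what is achievable uniformly over $\mathcal F$.*

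| Goal | Necessary | Sufficient |
|---|---|---|
| Vanishing entrywise error for all but $o(n)$ users | $m\to\infty$ | $m\ge\ell^C$ |
| Honest bands of vanishing average expected width | $m/\sqrt d\to\infty$ | $m\ge\sqrt d\,\ell^C$ |
| Vanishing entrywise error for every user | $m/d\to\infty$ | $m\ge d\,\ell^C$ |

# APPENDIX

Appendix A proves the main results. It uses a column bound proved in Appendix B and a deterministic lemma proved in Appendix C.

## A Proofs of Main Results

**Lemma A.1.** *For $\Theta\in\mathcal F$, we have $B_{ij}=f_i(\eta_j)$ with $f_i\in\mathcal H(s,H')$, for a constant $H'$. For $\Theta,\Theta'\in\mathcal F$,*
$$\|\Theta_i-\Theta'_i\|_\infty\le C\|B_i-B'_i\|_\infty,\qquad c\|\Theta_i-\Theta'_i\|_2\le\|B_i-B'_i\|_2\le\|\Theta_i-\Theta'_i\|_2 .$$

*Proof.* The function $f_i$ is the composition of $g_i$ with $t\mapsto d^{-1}\sum_j\sigma(t-g_i(\eta_j))-1/2$. Each derivative of this map is bounded uniformly in $i$ and $d$.

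Put $x=\Theta_i-\Theta_i'$, which sums to zero. The mean value theorem gives
$$B_{ij}-B'_{ij}=d^{-1}\sum_{j'}c_{jj'}(x_j-x_{j'}),\qquad c_{jj'}=c_{j'j}\in[c,1/4].$$
At a maximizer of $x_j$ this is at least $cx_j$, and the same argument applies to $-x$. The right side is also a graph Laplacian applied to $x$, with eigenvalues in $[c,1/4]$ on $\mathbf 1^\perp$. ∎

**Lemma A.2.** *We have $|\mathbb EY^J_{ij}-B_{ij}|\le|J|/(2d)$. For a fixed matrix $A$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\langle A,Y^J-\mathbb EY^J\rangle|\le C\big(\|A\|_{\mathrm F}\sqrt{x/\tau}+\|A\|_\infty x/\tau\big).$$

*Proof.* The first claim is immediate. The variable $\langle A,Y^J\rangle$ is the sum of the independent terms $(A_{ij}-A_{ij'})Z_{ijj'}/(p_id)$ over $i$ and $j<j'$. These are bounded by $C\|A\|_\infty/\tau$ and have total variance at most $C\|A\|_{\mathrm F}^2/\tau$. Apply Bernstein's inequality. ∎

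**Lemma A.3.** *For suitable $c_1,c_2$, let $1\le k\le c_1d/\ell^2$ and $q_k=\lceil c_2d/k\rceil$. Then $q_k\ge T$. For each item $j$ and each $|J|\le T$, there is a random vector $a\in\mathbb R^d$, vanishing on $J$, such that:*

1. *Every realization has at most $D$ nonzero entries, $\|a\|_1\le C$, and $\|B_{\cdot j}-Ba\|_\infty\le Ck^{-s/r}$.*
2. *The mean $\mathbb Ea$ has at most $Dq_k$ nonzero entries, each of size at most $C/q_k$.*

*Proof.* Choose $D$ points in $(0,1)^r$ at which interpolation by polynomials of degree at most $s_0$ is unique. By continuity, they have disjoint cubic neighborhoods with the following property: any choice of one point from each gives unique interpolation, with Lagrange polynomials bounded by $C$ on $[0,1]^r$.

Rescale this configuration into a cube of volume $1/k$ that lies in $[0,1]^r$ and contains $\eta_j$. Choose $c_2$ small and then $c_1$ small. Then $q_k\ge T$, and by Assumption 2.1 each neighborhood contains at least $2q_k$ features. Retain $q_k$ items outside $J$ in each neighborhood, and draw one of them uniformly. Let $a$ hold the resulting Lagrange weights at $\eta_j$. Taylor's theorem gives the first claim. Each retained item is drawn with probability $1/q_k$, which gives the second. ∎

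### A.1 Proof of Theorem 4.1

We use Assouad's method. For any real $b\ge1$, put $b'=\min\{b,d\}$, $\rho=\rho(b)$ and $k=\max\{1,\tau\rho^2b'\}$. The definition of $\rho$ gives
$$1\le k\le b',\qquad \rho\le k^{-s/r},\qquad \tau\rho^2b'\le k.\tag{A.1}$$
Fix a smooth $\psi:\mathbb R^r\to[0,1]$ that vanishes outside $(-1,1)^r$ and has $\psi(0)=1$. Set
$$\delta=k^{-1/r}/8,\qquad \omega=c_*\rho,\qquad \psi_x=\omega\,\psi((\cdot-x)/\delta).\tag{A.2}$$
By (A.1), $\pm\psi_x\in\mathcal H(s,H)$ when the constant $c_*$ is small.

Since $\sigma'\le1/4$, changing one user's uncentered scores by a vector $v$ gives Kullback–Leibler divergence at most
$$\frac p8\sum_{j<j'}(v_j-v_{j'})^2\le\frac\tau8\|v\|_2^2.\tag{A.3}$$

Place the items on a regular grid with $\lfloor d^{1/r}\rfloor^r$ points, with one or two items at each point. This design is spread for large $d$. Let $K=\lceil k/4\rceil$. A subgrid with $\lceil(2K)^{1/r}\rceil$ points on each side supplies points $x_1,y_1,\dots,x_K,y_K$ at mutual sup-norm distance at least $\delta$.

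*Case $b\le d$.* Form $K$ disjoint groups of $\lceil4b/K\rceil\le5b/K$ users. Give group $a$ the function $\psi_{x_a}$, and give all other users the zero function. For each $a$, designate one item at $x_a$ and one at $y_a$. An independent fair bit decides whether these two items exchange their features.

This bit affects only group $a$. It reverses a gap of size $\omega$ for each member. By (A.1) and (A.3), flipping it has divergence at most $(5b/K)\tau\omega^2/4\le5c_*^2$.

*Case $b>d$.* Keep the features fixed. Give $4b$ users the functions $\pm\psi_{x_1}$ with independent fair signs, and give the others zero. Each sign reverses that user's gap $\omega$ between an item at $x_1$ and an item at $y_1$. The bump covers at most $Cd/k$ items. Flipping a sign therefore has divergence at most $C\tau\omega^2d/k\le Cc_*^2$.

In both cases, for small $c_*$, Pinsker's inequality bounds the total variation distance of a flip by $0.1$. Each of the at least $4b$ chosen users then has the designated pair reversed with probability at least $0.45$ under the prior. So at least a quarter of them do, with probability at least $(0.45-0.25)/0.75>1/4$. Some parameter in the support of the prior attains this probability. Finally, estimated scores that reverse or tie a gap $\omega$ have entrywise error at least $\omega/2$. ∎

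### A.2 Proof of Theorem 4.2

By Lemma A.2 and Proposition B.1, the truth satisfies (3.2) on an event $\mathcal E$ of probability at least $1-(n+d)^{-10}$. We work on $\mathcal E$. Lemma A.1 and the boundedness of the scores give
$$\mathrm{err}_i\le C\min\{1,\sqrt{\ell/\tau}\}\le C\sqrt\ell\,\rho(1)\quad\text{for all }i.\tag{A.4}$$
If (3.3) fails, then either $h>1$ or $h^2=\ell^2k_0/(\tau d)>c_1/\tau$. In both cases $\rho(1)\le Ch\le C\ell(\tau d)^{-\alpha}$. Hence
$$\rho(1)\le C\ell\rho(d),\tag{A.5}$$
and (A.4) proves the theorem.

Now assume (3.3), and put $N=\widehat B-B$. Every column satisfies $\|N_{\cdot j}\|_\circ\le2C_3$. By Lemma A.1,
$$\|\widehat\Theta-\Theta\|_{\mathrm F}^2/(nd)\le C(h^2+\nu^2/n),\tag{A.6}$$
which is the Euclidean bound.

Choose $\epsilon\in(0,1)$ with $(1-\epsilon)/(1/\alpha+\epsilon)=\alpha(1-\gamma)$. Let $u_0<1$ be the constant in Lemma C.1, and suppose $4C_3h\le u\le u_0$. Each column of $N$ has at most $\Delta=16C_3^2\nu^2/u^2$ entries of size greater than $u$.

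Let $I$ be the set of users with $\|N_i\|_\infty\ge u^{1-\epsilon}$, and suppose it is nonempty. For $i\in I$, choose an item $j_i$ that attains this norm. Join distinct $i,i'\in I$ if $|N_{ij_{i'}}|>u$ or $|N_{i'j_i}|>u$. This graph has at most $|I|(\Delta-1)$ edges. By Turán's theorem it has an independent set of size at least $|I|/(2\Delta)$.

By Lemma A.1, $N_{ij}=\widehat f_i(\widehat\eta_j)-f_i(\eta_j)$ with $\widehat f_i,f_i\in\mathcal H(s,H')$. Lemma C.1 therefore applies to the independent set and its chosen items. Since $1/\alpha=2+r/s$, it gives
$$|I|\le2\Delta u^{-r/s-\epsilon}=32C_3^2\nu^2u^{-1/\alpha-\epsilon}.$$

Given $b$, put $b'=\min\{b,d\}$ and take $u=6C_3(\nu^2/b')^{1/(1/\alpha+\epsilon)}$. If $u\le u_0$, then $\nu^2\le b'$, and so $u\ge6C_3(\nu^2/d)^\alpha=6C_3h$. The last display gives $|I|<b$, whence
$$\mathrm{err}_{(b)}\le C_\gamma u^{1-\epsilon}\le C_\gamma\ell(\tau b')^{-\alpha(1-\gamma)}.$$
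If $u>u_0$, this bound holds because $\mathrm{err}_{(b)}\le4H$. Combining it with (A.4) completes the proof. ∎

### A.3 Proof of Theorem 5.1

We use a mixture and its second moment, as in Ingster and Suslina (2003). Relabel the two items as $1,2$. Take $b=\sqrt d$ in (A.1) and (A.2), and let $x$ be the center of the cube. Give user $i$ the function $\psi_x$, and give all others zero. Set $\eta_1=x$ and $\eta_2=0$, and draw the other features independently and uniformly. The target gap equals $\omega$. For large $d$, the parameter belongs to $\mathcal F$ with probability at least $0.95$. Let $\overline{\mathbb P}$ be the resulting law of the data.

Put $t_{jj'}=\tanh\{(\psi_x(\eta_j)-\psi_x(\eta_{j'}))/2\}$. Given the features, the likelihood ratio against $\mathbb P_0$ is $\prod_{j<j'}(1+2Z_{ijj'}t_{jj'})$. Let $t'$ come from an independent copy of the features. Then
$$1+\chi^2(\overline{\mathbb P},\mathbb P_0)=\mathbb E\prod_{j<j'}(1+p_it_{jj'}t'_{jj'})\le\mathbb E\exp\Big(p_i\sum_{j<j'}t_{jj'}t'_{jj'}\Big).$$

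Pairs that contain item $1$ or $2$ contribute at most $2\tau\omega^2\le2c_*^2$ to the exponent. For any other pair, $t_{jj'}t'_{jj'}$ has mean zero by exchangeability. It is bounded by $\omega^2$, and it is nonzero with probability at most $4/k^2$.

Partition these other pairs into $d$ matchings, some possibly empty. Terms within a matching are independent. Apply Jensen's inequality across the matchings, and use $e^y\le1+y+y^2$ for $|y|\le1$. This yields
$$1+\chi^2\le e^{2c_*^2}\big(1+4\tau^2\omega^4/k^2\big)^{d/2}\le e^{2c_*^2+2c_*^4},$$
where the last step uses $\tau\rho^2\sqrt d\le k$.

For small $c_*$, the total variation distance is thus at most $0.1$. Validity gives $\overline{\mathbb P}(\omega\in\widehat I)\ge0.85$, so $\mathbb P_0(\omega\in\widehat I)\ge0.75$. Also $\mathbb P_0(0\in\widehat I)\ge0.9$. Hence $\widehat I$ contains both $0$ and $\omega$ with $\mathbb P_0$-probability at least $0.65$. ∎

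### A.4 Proof of Theorem 5.2

For each user, assign every item pair to one of two halves by an independent fair coin. The first half follows Assumption 2.2 with probabilities $p_i/2$. Compute $\widehat\Theta$ from it, and define $k_0,h,\nu,N,\mathcal E$ accordingly. Halving $\tau$ changes only constants. Put
$$\varsigma^2=h^2+\nu^2/\sqrt d,\qquad k=\varsigma^{-2r/(2s+r)},\qquad u=k^{-s/r}.$$
Then $k\le k_0$, $u\ge h$, $k\varsigma^2=u^2$, and
$$u=\varsigma^{2\alpha}\le C\ell\{(\tau\sqrt d)^{-\alpha}+(\tau d)^{-2\alpha^2}\}.\tag{A.7}$$
If (3.3) fails or $\varsigma>1$, use the deterministic half-width (A.4). It suffices by (A.5) or (A.7), respectively. From now on assume (3.3) and $k\ge1$.

**Step 1: estimating each user's squared error.** We use a U-statistic on held-out data, following Robins and van der Vaart (2006). Condition on the coins and on the first half. Fix $i$ and put $x=\Theta_i-\widehat\Theta_i$. For pairs in the second half, let
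$$X_{jj'}=Z_{ijj'}/p_i-\sigma(\widehat\Theta_{ij}-\widehat\Theta_{ij'})+1/2,$$
and put $X_{jj'}=0$ otherwise. These variables are antisymmetric, independent across unordered pairs, and have variance at most $C/p$. On the second half their means are $\mu_{jj'}=c_{jj'}(x_j-x_{j'})$ with $c_{jj'}\in[c,1/4]$. Define
$$U_i=d^{-2}\sum_j\sum_{j'\ne j''}X_{jj'}X_{jj''},\qquad R_j=d^{-1}\sum_{j'}\mu_{jj'}.$$
Then
$$\mathbb EU_i=\|R\|_2^2-d^{-2}\sum_{j,j'}\mu_{jj'}^2,\qquad \|R\|_2\le\|x\|_2,\qquad \sum_{j,j'}\mu_{jj'}^2\le d\|x\|_2^2.$$

Write $X=\mu+\xi$. The part of $U_i$ that is linear in $\xi$ is $2d^{-2}\sum_{j,j'}\xi_{jj'}(dR_j-\mu_{jj'})$, with variance at most $C\|x\|_2^2/\tau$. The quadratic part is a sum of at most $d^3$ uncorrelated terms, each with variance at most $C/(d^4p^2)$. Hence
$$\operatorname{Var}U_i\le C(\|x\|_2^2/\tau+d/\tau^2).$$

The Laplacian of the graph of second-half pairs is a sum of independent positive semidefinite matrices of norm at most $2$. Its mean is $(d/2)I$ on $\mathbf 1^\perp$. By the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1), its least eigenvalue there is at least $d/4$, except with probability at most $de^{-d/32}$ over the coins. In that case $\|R\|_2\ge c\|x\|_2$, and so $\mathbb EU_i\ge c\|x\|_2^2$.

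Set $V_i=C(|U_i|+\sqrt d/\tau)$ with $C$ large. Chebyshev's inequality gives $\|x\|_2^2\le V_i$ with overall probability at least $0.95$. For every value of the conditioning variables,
$$\mathbb EV_i\le C(\|x\|_2^2+\sqrt d/\tau).\tag{A.8}$$

**Step 2: coverage.** A squared error cannot reveal a mistake on a single item. We therefore also check each user against the sparse relations that the fitted population nearly satisfies. For a large constant $C_4$, let $\mathcal V$ be the compact set of $w\in\mathbb R^d$ with at most $D+1$ nonzero entries such that
$$\|w\|_1\le C_4,\qquad \sum_i(|\widehat B_iw|-C_4u)_+^2\le C_4\nu^2.$$
Put $z_i=\max_{w\in\mathcal V}|\widehat B_iw|$.

Fix $j$, and take $a$ from Lemma A.3 with this $k$ and $J=\emptyset$. On $\mathcal E$, every realization of $w=\mathbf e_j-a$ has $\|Bw\|_\infty\le Cu$ and $\|Nw\|_\circ\le C$. Thus $w\in\mathcal V$, and $|N_iw|\le z_i+Cu$. Average over $a$ and use $\|\mathbb Ea\|_2\le C\sqrt{k/d}$ to get
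$$|N_{ij}|\le z_i+Cu+C\sqrt{k/d}\,\|N_i\|_2.$$
By Lemma A.1, Step 1 and (A.4), the following half-widths are honest:
$$\widehat w_i=C\min\{1,\ \sqrt{\ell/\tau},\ z_i+u+\sqrt{kV_i/d}\}.$$

**Step 3: average width.** Partition $[0,1]^r$ into at most $Ck$ cells of side at most $k^{-1/r}$. Fix at most $D+1$ cells, and consider the $w\in\mathcal V$ supported on items whose fitted features $\widehat\eta_j$ lie in them. Let $\Psi(w)\in\mathbb R^{D(D+1)}$ list the monomial moments of $w$, of degree at most $s_0$, in each of these cells. Taylor's theorem gives vectors $\theta_i$ with $|\widehat B_iw-\langle\theta_i,\Psi(w)\rangle|\le Cu$.

Among the $\Psi(w)$, choose a basis of their span with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, every $\Psi(w)$ has coefficients in $[-1,1]$ in this basis. Collect the corresponding $w$ over all choices of cells. We obtain $\mathcal V_0\subset\mathcal V$ with $|\mathcal V_0|\le Ck^{D+1}$ and
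$$z_i\le Cu+C\max_{w\in\mathcal V_0}|\widehat B_iw|.$$
The definition of $\mathcal V$ now gives $n^{-1}\sum_iz_i^2\le Cu^2+Ck^{D+1}\nu^2/n$.

Condition (5.1) implies $n\ge k^D\sqrt d$. Apply (A.6) and (A.8) on $\mathcal E$, and use $\widehat w_i\le C$ off $\mathcal E$. Since $u\ge h\ge1/d$,
$$\frac1n\sum_i\mathbb E\widehat w_i^2\le Cu^2+Ck(h^2+\nu^2/\sqrt d)+C(n+d)^{-10}\le Cu^2.$$
With (A.7) and the definition of $\widehat w_i$, this proves the stated bound.

Suppose $s\ge3r/2$, so that $2\alpha\ge3/4$. If $\tau d\ge1$, then $(\tau d)^{2\alpha}\ge(\tau d)^{3/4}\ge\tau\sqrt d$, because $\tau\le d$. If $\tau d<1$, then $\rho(\sqrt d)=1$. In both cases the bound is at most $C\ell^2\rho(\sqrt d)$. Optimality follows from Theorem 5.1, applied to the intervals $\widehat\Theta_{i1}-\widehat\Theta_{i2}\pm2\widehat w_i$. ∎

### A.5 Proof of Corollary 5.3

We have $\rho(b)\to0$ if and only if $\tau\min\{b,d\}\to\infty$. Necessity follows from Theorem 4.1 with $b=\lfloor n/5\rfloor$, from Theorem 5.1, and from Theorem 4.1 with $b=1$.

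For sufficiency in the first and third rows, apply Theorem 4.2 with $\gamma=1/2$ and with $b=\lceil d/\log d\rceil$ or $b=1$. For the second row, discard comparisons at random so that $\tau\sqrt d=\ell^C$. Since $n\ge d$, condition (5.1) then holds for large $d$. The bound of Theorem 5.2 tends to zero when $C>\alpha^{-2}$. ∎

## B Analysis of the leave-out iterates

**Proposition B.1.** *Under Assumptions 2.1 and 2.2 and condition (3.3), with probability at least $1-2e^{-20\ell}$,*
$$\max_j\|\check B^\emptyset_{\cdot j}-B_{\cdot j}\|_\circ\le C.$$

*Proof.* Since $\tau\le d$, $\ell\le d$ and $2\alpha<1$, we have $h\ge\ell/d$. By Lemma A.2, the entries of $\mathbb EY^J$ are within $h$ of those of $B$ whenever $|J|\le T$.

**Step 1: the truth satisfies (3.1).** Fix $J$ and $w\in\mathcal W$, and put $\xi=\operatorname{clip}(Y^Jw)-\mathbb EY^Jw$. Its coordinates are independent and bounded by $1$. Lemma A.2 gives $\mathbb P(|\xi_i|>t)\le2e^{-2\kappa t^2}$ for all $t\ge0$, with $\kappa=c\tau q$. Also $\kappa h^2\ge c\ell^2$. Integrating the tail gives
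$$\mathbb E\exp\{\kappa(|\xi_i|-h)_+^2\}\le1+2e^{-2\kappa h^2}\le1+2/n.$$
There are at most $(d+1)^{T+q}\le e^{4q\ell}$ pairs $(J,w)$. By Markov's inequality, with probability at least $1-e^{-20\ell}$, all of them satisfy
$$\sum_i(|\xi_i|-h)_+^2\le Cq\ell/\kappa\le C\nu^2.$$
On this event $B$, restricted to the columns outside $J$, satisfies (3.1) for a suitable $C_2$.

**Step 2: selection.** Let $\|x\|_\infty\le1$ and $K=\|x\|_\circ\ge1$. By the definition of the norm, the soft thresholding $z$ of $x$ at level $Kh$ has $\|z\|_2=K\nu$. Also $\langle z,x\rangle=Kh\|z\|_1+\|z\|_2^2$. Therefore $\varphi=\varphi(x)$ satisfies
$$\langle\varphi,x\rangle=K,\qquad |\langle\varphi,y\rangle|\le\|y\|_\circ\ \text{ for all }y,\qquad \|\varphi\|_2\le\nu^{-1},\qquad \|\varphi\|_\infty\le\nu^{-2}.$$

By downward induction on $|J|$, the matrices $\check B^J$ and $\widetilde B^J$ use only pairs with both items outside $J$. The vector $Y^J_{\cdot j}$ uses only pairs that contain $j$. It is therefore independent of the list from which $\check B^J_{\cdot j}$ is selected.

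Over all $(J,j)$ there are at most $e^{C\ell^2}$ test vectors $\varphi$. Apply Lemma A.2 conditionally on each list, with $x$ a large multiple of $\ell^2$. With probability at least $1-e^{-20\ell}$, every test satisfies $|\langle\varphi,Y^J_{\cdot j}-B_{\cdot j}\rangle|\le C$.

Let $\widehat v$ be the selected member and $v$ any other. If $\|\widehat v-v\|_\circ\ge1$, the selection rule gives
$$\|\widehat v-v\|_\circ\le2\max_\varphi|\langle\varphi,v-Y^J_{\cdot j}\rangle|\le2\|v-B_{\cdot j}\|_\circ+C.$$
In all cases, then,
$$\|\check B^J_{\cdot j}-B_{\cdot j}\|_\circ\le3\min_v\|v-B_{\cdot j}\|_\circ+C.\tag{B.1}$$

**Step 3: contraction.** Fix data in both events, and put
$$K_t=\max_{|J|=t}\max_{j\notin J}\|\check B^J_{\cdot j}-B_{\cdot j}\|_\circ.$$
Take $|J|=t<T$, $j\notin J$ and $J'=J\cup\{j\}$. Let $E=\widetilde B^{J'}-B$ on the columns outside $J'$. Because the truth is feasible, the columns of $E$ have norm at most $2K_{t+1}$. Also $\|Ew\|_\circ\le2C_2$ for all $w\in\mathcal W$ that vanish on $J'$.

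We now use Maurey's sampling argument (Pisier, 1981). Take $a$ from Lemma A.3 for $(k_0,j,J')$, and let $\bar a$ be the average of $L$ independent copies. Then
$$\widetilde B^{J'}\bar a-B_{\cdot j}=(B\bar a-B_{\cdot j})+E\,\mathbb Ea+E(\bar a-\mathbb Ea).$$
The first term has norm at most $C$ by Lemma A.3. So does the second, because $\mathbb Ea$ is a bounded signed combination of $2D$ convex combinations of such vectors $w$.

For the third term, write $E=E'+E''$. Here $\|E'\|_\infty\le2K_{t+1}h$, and the columns of $E''$ have Euclidean norm at most $2K_{t+1}\nu$. Hoeffding's inequality and a variance calculation give
$$\mathbb E\|E'(\bar a-\mathbb Ea)\|_\infty\le CK_{t+1}h\sqrt{\ell/L},\qquad \mathbb E\|E''(\bar a-\mathbb Ea)\|_2\le CK_{t+1}\nu/\sqrt L .$$
These constants do not depend on $C_1$. For large $C_1$, some realization of the third term thus has norm at most $K_{t+1}/6$.

Round this $\bar a$ toward zero to a member of $\mathcal A$. Each coordinate of $\widetilde B^{J'}\bar a$ changes by at most $1/d\le h$, and clipping cannot increase the error. By (B.1), $K_t\le C+K_{t+1}/2$. Since $K_T\le1/h\le d\le2^T$, we obtain $K_0\le C$. ∎

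## C Differences of smooth functions

The notation in this section is local.

**Lemma C.1.** *For each $\epsilon\in(0,1)$ there is $u_0\in(0,1)$, depending on $\epsilon,s,r,H'$, such that the following holds for $0<u\le u_0$. For $a,e\in[M]$, let*
$$F_a(e)=f_a(x_e)-f'_a(y_e),\qquad f_a,f'_a\in\mathcal H(s,H'),\quad x_e,y_e\in[0,1]^r.$$
*If $|F_a(a)|\ge u^{1-\epsilon}$ for all $a$ and $|F_a(e)|\le u$ for all $e\ne a$, then $M\le u^{-r/s-\epsilon}$.*

For $s\le1$, this follows from the short-cycle argument behind graph spanners (Althöfer et al., 1993). For larger $s$, local polynomials do not cancel around a cycle. We use instead the link between small-set expansion and hypercontractivity (see Barak et al., 2012), together with outlier removal in the manner of Dunagan and Vempala (2004).

*Proof.* Constants here may depend on $\epsilon$. Suppose $M>u^{-r/s-\epsilon}$ with $u$ small. Partition the cube into $k=\lceil u^{-1/s}\rceil^r$ equal cells. View $e$ as an edge of a bipartite multigraph, joining the cell of $x_e$ on the left to the cell of $y_e$ on the right.

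Put $\Delta=\lceil M/k\rceil\ge cu^{-\epsilon}$. Split vertices so that every degree is at most $\Delta$. This can be done with at most $2k$ vertices on each side. Write $L_e,R_e$ for the endpoints of $e$.

**Step 1: a measure on the edges.** Let $\delta=\min\{1/2,\epsilon s/(4r)\}$, and take the conjugate exponents $t=2/(1+\delta)$ and $t'=2/(1-\delta)$. Define
$$\Lambda=\max\Big\{\sum_e\lambda(L_e)\lambda'(R_e):\ \lambda,\lambda'\ge0,\ \sum_v\lambda(v)^t=\sum_v\lambda'(v)^t=1\Big\}.$$
Constant vectors give $\Lambda\ge M(2k)^{-1-\delta}\ge c\Delta k^{-\delta}$.

For a maximizer, define the probability measure $\pi(e)=\lambda(L_e)\lambda'(R_e)/\Lambda$, and discard edges and vertices of mass zero. By the equality case of Hölder's inequality, the marginals of $\pi$ are $\lambda^t$ and $\lambda'^t$. Since $t<2$, it follows that $\pi(e)^2\le\pi(L_e)\pi(R_e)/\Lambda^2$. Hence
$$\chi(e):=\frac{\pi(e)}{\pi(L_e)}+\frac{\pi(e)}{\pi(R_e)}\quad\text{satisfies}\quad\mathbb E_\pi\chi\le\frac{2\Delta}{\Lambda^2}\le Cu^{\epsilon/2}.\tag{C.1}$$

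From now on, norms of functions are taken under $\pi$. Let $\mathbb E_L,\mathbb E_R$ be the conditional expectations given the left and right endpoint, and let $W=\mathbb E_L\mathbb E_R$. For nonnegative vertex functions $F,G$, the maximality of $\Lambda$, applied to $\lambda F$ and $\lambda'G$, gives
$$\mathbb E_\pi[F(L_e)G(R_e)]\le\|F\|_t\|G\|_t.$$
By duality, $\|WF\|_{t'}\le\|F\|_t$ for every edge function $F$. For $\beta\ge t$, Jensen's inequality gives $|WF|^{\beta/t}\le W|F|^{\beta/t}$, and so $\|WF\|_{\beta t'/t}\le\|F\|_\beta$.

Iterating, $\|W^JF\|_Q\le\|F\|_2$ with $Q=2(t'/t)^J$. Choose a constant integer $J\ge1$ with $r/(sQ)\le\epsilon/8$. The function $W^JF$ depends only on the left vertex $v$, so its value there is at most $\pi(v)^{-1/Q}\|F\|_2$ in size. The Hilbert–Schmidt norm therefore obeys
$$\|W^J\|_{\mathrm{HS}}^2\le\sum_{v\text{ left}}\pi(v)^{1-2/Q}\le(2k)^{2/Q}\le Cu^{-\epsilon/4}.\tag{C.2}$$

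**Step 2: local projections with bounded kernels.** For an edge $e$ at a vertex $v$, let $\phi_{v,e}\in\mathbb R^D$ list the monomials of degree at most $s_0$. They are evaluated at $x_e$ for a left vertex and at $y_e$ for a right vertex. Put
$$G_v=u^4I+\sum_{e\text{ surviving at }v}\frac{\pi(e)}{\pi(v)}\phi_{v,e}\phi_{v,e}^\top .$$
Initially all edges survive. While a surviving edge has $\phi_{v,e}^\top G_v^{-1}\phi_{v,e}>A$ at an endpoint $v$, delete it and update the matrices. The measure $\pi$ stays fixed.

Such a deletion multiplies $\det G_v$ by at most $\exp\{-A\pi(e)/\pi(v)\}$. The determinant never increases and stays in $[u^{4D},(1+D)^D]$. The mass deleted on account of $v$ is thus at most $C\pi(v)\log(1/u)/A$. Take $A=C'\log(1/u)$ with $C'$ large. Then the total deleted mass is at most $1/2$.

Let $(\mu_i,z_i)$ be orthonormal eigenpairs of the final $G_v$. Let $V_v$ be the span of the functions $e\mapsto\phi_{v,e}^\top z_i$ with $\mu_i\ge2u^4$, extended by zero outside the surviving edges at $v$. Relative to the weights $\pi(e')/\pi(v)$, the orthogonal projection onto $V_v$ has kernel
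$$\sum_{\mu_i\ge2u^4}\frac{(\phi_{v,e}^\top z_i)(\phi_{v,e'}^\top z_i)}{\mu_i-u^4}.$$
By the Cauchy–Schwarz inequality, this is at most $2A$ in size.

Let $V_L,V_R$ be the sums of the spaces $V_v$ on the two sides. Their orthogonal projections satisfy, pointwise,
$$|P_LF|\le2A\,\mathbb E_L|F|,\qquad |P_RF|\le2A\,\mathbb E_R|F|.\tag{C.3}$$

If $z$ lies in the span of the omitted eigenvectors, then $|\phi_{v,e}^\top z|^2\le A\,z^\top G_vz\le2Au^4|z|^2$ on surviving edges. On each cell, $f_a$ and $f'_a$ are within $Cu$ of Taylor polynomials with bounded coefficients. Hence, on the surviving edges, each $F_a$ is within $Cu$ of some $\widetilde F_a\in V:=V_L+V_R$.

**Step 3: recovering a value from averages.** Put $S=P_L+P_R$, whose range is $V$. Let $\Pi$ be the orthogonal projection onto $V$, and put $\Gamma=(I-S)^{2J}\Pi$.

The nonzero eigenvalues of $S$ are those of the operator
$$\begin{pmatrix}I&P_LP_R\\P_RP_L&I\end{pmatrix}\quad\text{on }V_L\oplus V_R.$$
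The eigenvalues of this operator are $1$ and $1\pm s_i$, where the $s_i$ are the nonzero singular values of $P_LP_R$. Therefore, by (C.2) and (C.3),
$$\|\Gamma\|_{\mathrm{HS}}^2\le2\sum_is_i^{4J}=2\|(P_LP_R)^JP_L\|_{\mathrm{HS}}^2\le2(2A)^{4J}\|W^J\|_{\mathrm{HS}}^2\le CA^{4J}u^{-\epsilon/4}.$$

Let $\zeta(e)=\sup_{\|F\|_2\le1}|\Gamma F(e)|$, so that $\mathbb E_\pi\zeta^2=\|\Gamma\|_{\mathrm{HS}}^2$. The surviving edges have mass at least $1/2$. By Markov's inequality and (C.1), some surviving edge $a$ has
$$\chi(a)\le Cu^{\epsilon/2},\qquad \zeta(a)\le CA^{2J}u^{-\epsilon/8}.$$

Take $F=\widetilde F_a/\widetilde F_a(a)\in V$. Then $F(a)=1$, and $|F(e)|\le Cu^\epsilon$ for $e\ne a$. By (C.3) and $\pi(a)\le\chi(a)$,
$$\|SF\|_\infty\le CAu^{\epsilon/2},\qquad \|F\|_2\le Cu^{\epsilon/4}.$$
Since $F\in V$,
$$F=\sum_{i=0}^{2J-1}(I-S)^iSF+\Gamma F.$$
By (C.3), the operator $I-S$ has norm at most $1+4A$ on $L^\infty$. Evaluating the identity at $a$ gives
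$$1\le CA^{2J}(u^{\epsilon/2}+u^{\epsilon/8}).$$
Here $J$ is constant and $A=C'\log(1/u)$, so the right side tends to zero with $u$. This is a contradiction for all $u\le u_0$, once $u_0$ is small. ∎
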